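\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Isotonic distributional regression in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isotonic distributional regression estimates the conditional distribution of a response, assuming only that the response grows stochastically with the covariate. The estimate consists of one isotonic regression for every response threshold, and the published algorithms need quadratic time in the worst case.

We show that the quadratic cost can be avoided. For $n$ observations with a totally ordered covariate, we prove that the table of fitted probabilities splits into $\Oh(n \log n)$ rectangles on which it is constant. This is tight: even an unweighted sample can produce $\Omega(n \log n)$ distinct values. We then compute all the rectangles, exactly and deterministically, in $\Oh(n \log n \log\log n)$ time. This also yields the isotonic quantile regressions at all levels and the continuous ranked probability score of the fit. Finally, for partial orders generated by a graph of treewidth $k$, we compute the fit in $2^{\Oh(k)} n \log^3 n$ time, and we show that the number of fitted values can grow exponentially with $k$.

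\medskip\noindent\textbf{Keywords:} isotonic regression, probabilistic prediction, calibration, convex hull
\end{abstract}

\section{Introduction}

Many decisions require a predictive distribution, while many models output a single number. Isotonic distributional regression (IDR) converts the latter into the former~\cite{hzg}. It has no tuning parameters and it is calibrated on the training data. Among all stochastically monotone predictors, it minimizes both the continuous ranked probability score (CRPS) and the quantile loss at every level.

As an example, suppose that we have an archive of rainfall forecasts and the amounts that actually fell. Applying IDR to these pairs turns each forecast into a distribution~\cite{easyuq}, and the CRPS of the fit tells us how informative the forecasts are~\cite{arnold}. The estimator is nonparametric, so we would like the archive to be large.

The obstacle is the running time. With $n$ observations, the fit is a table with up to $n$ covariates and $n$ thresholds, and each threshold has its own isotonic regression. The published algorithms take $\Oh(n^2)$ time~\cite{hzg,hmd}, and the cost has led to the use of subsampling~\cite{hzg}. We address two questions: how large is the fit really, and can we compute it exactly in near-linear time?

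Our first result is that, for a totally ordered covariate, the worst-case size is $\Theta(n \log n)$. For the upper bound we place the covariates in a balanced tree. Every level set of every regression is determined by the data in one subtree, and an observation belongs to only $\Oh(\log n)$ subtrees. Moreover, the fitted values only grow with the threshold, so a level set that has vanished cannot return with the same value. The matching lower bound is built from the bit-reversal permutation.

Our second result is an algorithm that lists the whole fit in $\Oh(n \log n \log\log n)$ time, which is within a factor of $\Oh(\log\log n)$ of the worst-case output size. We sweep over the thresholds and keep a convex hull for every subtree. Our size bound, applied to the subtrees, shows that the points where two hulls are joined move by only $\Oh(\log n)$ edges on average. We can therefore find them with a short local search.

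Our third result concerns partial orders. If the order is generated by a graph of treewidth $k$, then we can compute the fit in $2^{\Oh(k)} n \log^3 n$ time. This covers tree orders, as well as the componentwise order on one real covariate and one ordinal covariate with $k$ levels. Some restriction on the order is needed, since in general a weighted sample can have $\Omega(n^2/\log^2 n)$ distinct fitted values.

\textbf{Structure:} Section~\ref{sec:prel} defines the problem and Section~\ref{sec:related} reviews earlier work. We determine the size of the fit in Section~\ref{sec:size} and compute the fit in Section~\ref{sec:alg}. Section~\ref{sec:partial} treats partial orders, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We are given observations $(x_t, y_t)$ with weights $\omega_t > 0$, for $t = 1, \ldots, n$, sorted so that $y_1 \le \cdots \le y_n$. We rename the distinct covariates as $1, \ldots, m$, starting from the \emph{largest}, so that the fitted distribution functions will increase with the index. Let
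\[
  s_i(t) = \sum_{u \le t,\ x_u = i} \omega_u, \qquad w_i = s_i(n), \qquad z_i(t) = s_i(t)/w_i .
\]
We refer to the move from $t - 1$ to $t$ as \emph{step} $t$. It increases $s_j$ for $j = x_t$ and changes nothing else.

For $t = 0, \ldots, n$, the \emph{fit} $f(t)$ is the vector minimizing
\begin{equation}\label{eq:iso}
  \sum_{i = 1}^m w_i (f_i - z_i(t))^2 \quad\text{subject to}\quad f_1 \le \cdots \le f_m .
\end{equation}
The IDR estimate of the distribution function at covariate $i$ is $F_i(y) = f_i(t)$, where $t$ is the number of responses that are at most $y$. For each $\alpha \in (0,1)$, the lower $\alpha$-quantiles of $F_1, \ldots, F_m$ solve the isotonic quantile regression problem at level $\alpha$~\cite{md,hzg}.

For a partial order we are given a directed acyclic graph $G$ on the covariates, and the constraints in Eq.~\ref{eq:iso} are replaced by $f_i \le f_j$ for every arc $(i, j)$. A set of vertices is an \emph{upper set} if no arc leaves it.

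We use three standard facts about isotonic regression~\cite{rwd,hq}. The first two hold for any $G$, and the third is for total orders. We omit $t$ when it is fixed.

\begin{description}
\item[(F1)] If $z \le z'$ in every coordinate, then the corresponding fits satisfy $f \le f'$. In particular, $f(t - 1) \le f(t)$.

\item[(F2)] Let $\lambda$ be real and $C_\lambda(U) = \sum_{i \in U} (\lambda w_i - s_i)$. The minimum of $C_\lambda$ over upper sets is $-\sum_i w_i \max(f_i - \lambda, 0)$. The sets $\{f > \lambda\}$ and $\{f \ge \lambda\}$ attain it, and every minimizer lies between them.

\item[(F3)] Let $r_i = (W_i, S_i) = \sum_{j \le i} (w_j, s_j)$ for $i = 0, \ldots, m$. Then $f_i$ is the slope of the lower convex hull of these points between $W_{i - 1}$ and $W_i$.
\end{description}

We write $(p, q] = \{p + 1, \ldots, q\}$ and call $S_i$ the \emph{height} of $r_i$. For a total order, a \emph{block} is a maximal interval on which $f$ is constant. By (F3), $(p, q]$ is a block if and only if all the points are on or above the line through $r_p$ and $r_q$, and the points $r_i$ with $i < p$ or $i > q$ are strictly above it. We call this the \emph{line} of the block. Its slope is the \emph{value} of the block. We also obtain
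\begin{equation}\label{eq:prefix}
  \sum_{i \le q} w_i f_i \le S_q, \quad\text{with equality if a block ends at } q .
\end{equation}

The total CRPS of the fit is $\sum_t \omega_t \int (F_{x_t}(y) - 1[y_t \le y])^2 \, dy$. By (F2), the value of a level set is the weighted mean of $z$ over it. Hence the total CRPS equals
\begin{equation}\label{eq:crps}
  \sum_{t = 1}^{n - 1} (y_{t + 1} - y_t) \sum_{i = 1}^m w_i f_i(t) (1 - f_i(t)) .
\end{equation}

Arithmetic operations and comparisons have unit cost. We assume that $m \ge 4$, and the running times in the propositions exclude the $\Oh(n \log n)$ time for the initial sorting.

\section{Related work}\label{sec:related}

The estimator for totally ordered covariates was studied by El Barmi and Mukerjee~\cite{em} and by M\"osching and D\"umbgen~\cite{md}. Henzi et al.~\cite{hzg} developed it for partial orders. For a total order, running the pool-adjacent-violators algorithm at every threshold takes $\Oh(nm)$ time.

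The closest work is by Henzi, M\"osching and D\"umbgen~\cite{hmd}, who describe how a fit reacts to a change in one coordinate and restart the pooling from the previous fit. Our Lemma~\ref{lem:local} is a version of their description. Their method saves much time in practice, but it rescans the affected block, so the worst-case bound stays at $\Oh(nm)$. Arnold et al.~\cite{arnold} use IDR to decompose the CRPS, and point out that the quadratic cost rules out very large data sets. Their covariates are forecasts under the stochastic order, and our results apply when this order is total or is given by a graph of small treewidth.

Our data structure builds on the dynamic convex hull of Overmars and van Leeuwen~\cite{ovl}. A step shifts many of the points $r_i$ at once. Tatti~\cite{tatti} handled such shifts for ROC curves by storing coordinate differences, and maintained a sum over the hull edges in $\Oh(\log^2 n)$ time per update. We use this representation. Running that structure through all the thresholds would already evaluate Eq.~\ref{eq:crps} for a total order in $\Oh(n \log^2 n)$ time, and persistence~\cite{dsst} would give implicit access to the fit, although we have not seen this stated. However, a general update can replace a large part of a hull, so these results do not bound the number of explicit changes. We prove such a bound for the updates that occur in IDR, and both of our algorithms depend on it.

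Minimizing $C_\lambda$ for all $\lambda$ is a parametric closure problem. Eppstein~\cite{eppstein} studied such problems for several classes of orders, including those of bounded treewidth, where one enumerates the states of a separator. We do the same, but we also have a second parameter $t$.

\section{Bounding the size of the fit}\label{sec:size}

In this section and the next, the order is total. A \emph{piece} is a pair consisting of a block and its value. We will show that the fits $f(0), \ldots, f(n)$ have $\Oh(n \log m)$ pieces altogether, and that this cannot be improved as a function of $n$.

\subsection{Upper bound}

Fix a balanced binary search tree whose nodes are the covariates $1, \ldots, m$. It has $h = \lceil \log_2(m + 1) \rceil$ levels. For a node $v$, let $I_v = (a_v, b_v]$ be the covariates in its subtree, and let $n_v \ge 1$ be the number of observations with a covariate in $I_v$.

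Let $H_v$ be the list of blocks that we obtain by solving Eq.~\ref{eq:iso} on $I_v$ alone. The \emph{bridge} $B_v$ is the block of $H_v$ that contains $v$, and $\beta_v$ is its value. We write $L$ and $R$ for the children of $v$. A missing child has an empty list.

\begin{lemma}\label{lem:merge}
The list $H_v$ consists of the blocks of $H_L$ with a value below $\beta_v$, the bridge $B_v$, and the blocks of $H_R$ with a value above $\beta_v$. Every block of $H_v$ is the bridge of the highest node that it contains.
\end{lemma}

\begin{proof}
Removing points outside a block does not invalidate the condition given after (F3). Thus the blocks of $H_v$ that precede $B_v$ form a prefix of $H_L$, and their values are below $\beta_v$. The next block of $H_L$, if there is one, starts on the line of $B_v$ and ends on or above it. Its value is therefore at least $\beta_v$, and so are the later values. The right side is symmetric. The second claim follows by induction.
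\end{proof}

We say that the remaining blocks of $H_L$ and $H_R$ are \emph{absorbed}. They are contained in $B_v$.

\begin{proposition}\label{prop:size}
Over $t = 0, \ldots, n$, the list $H_v$ has at most $\sum_{u \in I_v} (n_u + 1) \le 2 h n_v$ distinct pieces, and each is present for consecutive values of $t$. In particular, the table $(f_i(t))$ can be partitioned into at most $m + hn$ rectangles on which it is constant.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:merge}, every piece equals $(B_u, \beta_u)$ for some $u \in I_v$ and some $t$. This pair depends only on the data in $I_u$, which changes $n_u$ times. An observation is counted in $n_u$ for at most $h$ nodes $u$, which gives both bounds.

Assume that $(p, q]$ is a block with value $\mu$ at $t_1$ and at $t_2$, and let $t_1 < t < t_2$. By (F1), the fit at $t$ equals $\mu$ on $(p, q]$. If $p \in I_v$, then the fit at $p$ is below $\mu$ at $t_2$, and hence at $t$. If $q + 1 \in I_v$, then the fit at $q + 1$ is above $\mu$ at $t_1$, and hence at $t$. So the piece is present at $t$.
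\end{proof}

Let $\delta_v(t)$ be the number of pieces that enter or leave $H_v$ at step $t$. Each piece enters and leaves at most once, so
\begin{equation}\label{eq:changes}
  \sum_v \sum_t \delta_v(t) \le \sum_v 4 h n_v \le 4 h^2 n .
\end{equation}

\subsection{Lower bound}

We need the known fact that the Hammersley point set has non-negative local discrepancy~\cite{gabai}. We include a proof because we also need the cases of equality.

\begin{lemma}\label{lem:bits}
Let $g = 2^d$, and let $\rho(i)$ be the number obtained by reversing the $d$ bits of $i \bmod g$. For integers $0 \le p \le g$ and $t \ge 0$, let
\[
  N(p, t) = |\{0 \le i < t : \rho(i) < p\}| .
\]
Then $N(p, t) \ge pt/g$, with equality if $g$ divides $pt$.
\end{lemma}

\begin{proof}
The case $d = 0$ is immediate. Let $\rho'$ and $N'$ be the functions for $g/2$. Then $\rho(2i) = \rho'(i)$ and $\rho(2i + 1) = g/2 + \rho'(i)$. If $p \le g/2$, induction gives
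\[
  N(p, t) = N'(p, \lceil t/2 \rceil) \ge 2p \lceil t/2 \rceil / g \ge pt/g .
\]
If $p > g/2$, write $\theta = 2p/g - 1 \le 1$. Then
\[
  N(p, t) = \lceil t/2 \rceil + N'(p - g/2, \lfloor t/2 \rfloor)
  \ge \lceil t/2 \rceil + \theta \lfloor t/2 \rfloor \ge (1 + \theta) t/2 = pt/g .
\]
Assume that $g$ divides $pt$. If $t$ is odd, then $p \in \{0, g\}$ and equality is clear. If $t$ is even, then $g/2$ divides both $pt/2$ and $(p - g/2)t/2$, so by induction every inequality above is tight.
\end{proof}

The cases of equality give, on average over $t$, about $d/2$ collinear points on the hull. We will turn them into vertices by using slightly unequal weights. To simulate the weights with an unweighted sample, we use groups of consecutive covariates.

\begin{proposition}\label{prop:lower}
For every large $n$, there is a sample of size $n$ with unit weights, distinct covariates and distinct responses, for which the table $(f_i(t))$ has $\Omega(n \log n)$ distinct values.
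\end{proposition}

\begin{proof}
For such a sample each $z(t)$ is a binary string of length $n$. Any sequence of strings that increases coordinatewise occurs among the strings $z(t)$ for a suitable order of the responses. It is thus enough to construct such a sequence with many fitted values.

Let $g = 2^d$ be the largest power of two with $16 g^9 \le n$, and set
\[
  Q = g^2, \qquad D = 2Q^2, \qquad M = 4Q^2 D = 8g^8 .
\]
Let $\lambda_1 < \cdots < \lambda_K$ be the fractions in $(0, 1)$ with a denominator of at most $Q$. Then $K \le Q^2$, $K \in \Omega(Q^2)$, and $\lambda_{k + 1} - \lambda_k \ge 1/Q^2$.

Fix $k$, write $\lambda_k = a/b$ in lowest terms, and define $u_p = b(\lfloor M/b \rfloor - p)$ for $p = 1, \ldots, g$. These numbers strictly decrease, and $M - D/g \le u_p \le M$. In particular, $u_p \ge M/2$.

For $t = 1, \ldots, gD$, the string $Z(k, t)$ starts with $(K - k)D$ zeros, continues with $g$ groups, and is padded with ones to length $n$. Group $p$ has $u_p$ symbols. It consists of
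\[
  \lambda_k u_p + N(p, t) - N(p - 1, t)
\]
ones, followed by zeros. This is well defined: $\lambda_k u_p$ is an integer, the difference $N(p, t) - N(p - 1, t)$ is at most $D \le M/(2Q) \le (1 - \lambda_k) u_p$, and $KD + gM \le n$.

\emph{The strings increase.} For a fixed $k$, increasing $t$ only adds ones. Consider moving from $Z(k, gD)$ to $Z(k + 1, 1)$, and treat the padding as group $g + 1$. In $Z(k, \cdot)$, the number of symbols before group $p$ is $(K - k)D + (p - 1)M$ minus a number in $[0, D]$. So the start of each group moves left by a distance in $[0, 2D]$. For $p \le g$, the run of ones has length at most $\lambda_k M + D$ before the move, and at least
\[
  \lambda_{k + 1} M - D \ge \lambda_k M + 3D
\]
after it. Consequently, every new run of ones covers the old one.

\emph{The fits have many blocks.} The points inside a group lie on or above the chord of the group, so we can ignore them. We first consider the groups without the initial zeros and the padding. After a translation, and a shear that subtracts $\lambda_k$ from every slope, the ends of the groups are the points $(U_p, N(p, t))$, where $U_p = u_1 + \cdots + u_p$.

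Compare these with the chain through the points $(U_p, pt/g)$. Its slopes $t/(g u_p)$ strictly increase. By Lemma~\ref{lem:bits}, our points are on or above the chain, and they are its vertices whenever $g$ divides $pt$. This includes $p = 0$ and $p = g$. Hence the hull has at least $\gcd(t, g)$ edges, and their original slopes lie in
\begin{equation}\label{eq:window}
  \Big[\lambda_k + \frac{t}{g u_1},\ \lambda_k + \frac{t}{g u_g}\Big]
  \subseteq \Big(\lambda_k,\ \lambda_k + \frac{1}{2Q^2}\Big] \subseteq (0, 1) .
\end{equation}
Restoring the initial zeros and the padding only adds edges of slopes $0$ and $1$.

\emph{The values are distinct.} The intervals on the left of Eq.~\ref{eq:window} are disjoint for different $k$. They are also disjoint for different $t$, because
\[
  t(u_1 - u_g) \le gD \cdot Qg = M/4 < u_g
\]
implies $t/u_g < (t + 1)/u_1$. For each $i < d$, there are $g/2^{i + 1}$ values $t \le g$ with $\gcd(t, g) = 2^i$. The number of distinct values is therefore at least
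\[
  K \sum_{t = 1}^{gD} \gcd(t, g) \ge K D g d/2 \in \Omega(g^9 \log g) = \Omega(n \log n) . \qedhere
\]
\end{proof}

\section{Computing the fit}\label{sec:alg}

We process the steps in order and keep all the bridges up to date. A step affects at most $h$ bridges, and our goal is to spend $\Oh(\log h)$ amortized time on each.

\subsection{Finding a bridge}

To find $B_v = (p^*, q^*]$ we need to know which blocks of $H_L$ and $H_R$ are absorbed. We use the test of Overmars and van Leeuwen~\cite{ovl}, in a form that compares two edges~\cite{gaede}.

\begin{lemma}\label{lem:test}
Given the end points of a block $E$ of $H_L$ and of a block $E'$ of $H_R$, we can decide in constant time, for at least one of them, whether it is absorbed. Given $r_{q^*}$ we can decide this for $E$, and given $r_{p^*}$ we can decide it for $E'$.
\end{lemma}

\begin{proof}
Let $\ell$, $\ell'$ and $\ell^*$ be the lines of $E$, $E'$ and $B_v$, with slopes $\alpha$, $\alpha'$ and $\beta_v$. Let $r_p$ be the left end of $E$, let $r_q$ be the right end of $E'$, and let $\gamma$ be the slope from $r_p$ to $r_q$.

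If $E$ is not absorbed, then it is a block of $H_v$, so $r_q$ is strictly above $\ell$ and $\alpha < \gamma$. Thus $\alpha \ge \gamma$ implies that $E$ is absorbed. Likewise, $\alpha' \le \gamma$ implies that $E'$ is absorbed.

In the remaining case $\alpha < \alpha'$. Let $\xi = (W_{v - 1} + W_v)/2$, and assume that $E$ is absorbed. Then $\alpha \ge \beta_v$ and $r_p$ is on or above $\ell^*$, so $\ell(\xi) \ge \ell^*(\xi)$. Also, $\alpha' > \beta_v$ and $\ell'$ passes on or below $r_{q^*}$, so $\ell'(\xi) < \ell^*(\xi)$. Hence $\ell(\xi) > \ell'(\xi)$. By symmetry, if $E'$ is absorbed, then $\ell'(\xi) > \ell(\xi)$. Comparing $\ell(\xi)$ with $\ell'(\xi)$ therefore identifies a block that is not absorbed.

Finally, let $\gamma$ be the slope from $r_p$ to $r_{q^*}$. If $E$ is absorbed, then $\gamma \le \beta_v \le \alpha$. Otherwise $\alpha < \gamma$, as before. The claim for $E'$ is symmetric.
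\end{proof}

We can now run one search in $H_L$ and another in $H_R$. A search pauses whenever it needs to know whether a block is absorbed. If both are paused, then Lemma~\ref{lem:test} lets one of them continue. Once one has finished, the lemma answers all the questions of the other. The total time is the sum of the times of the two searches.

\subsection{Storing the hulls}

Every node $u$ has one record, which holds the indices of the ends of $B_u$ and the difference of their heights. As in~\cite{tatti}, storing a difference keeps the record valid when a step outside $I_u$ shifts the points. By Lemma~\ref{lem:merge}, each $H_v$ is a list of these records.

We store a list as a doubly linked sequence of \emph{chunks}. A chunk has at most $h$ records, and any two adjacent chunks together have more than $h$. Each chunk is a balanced tree with parent pointers, a pointer to its first record, and subtree sizes and sums of height differences.

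We can split a list at a given record, or concatenate two lists, in $\Oh(\log h)$ time. Indeed, we split at most one chunk, and then restore the size condition by merging a constant number of adjacent chunks.

Assume that we know the heights of some block in $H_L$ or $H_R$, and that $d$ blocks lie between it and the end of the bridge that we are looking for. We compute the height at the start of its chunk. We then move one chunk at a time, testing the first record of each, and finish by descending in one chunk. The stored sums give us the heights of all tested blocks, so the search takes
\begin{equation}\label{eq:search}
  \Oh(\log h + d/h)
\end{equation}
time.

Between the steps we store the full list of the root and, at each node, the two lists of blocks absorbed there~\cite{ovl}. Every record is then in exactly one list. A node $v$ also stores $\sum_{i \in I_v} s_i$ and the heights of the ends of $B_v$, measured from $r_{a_v}$. With these sums we can convert a height from the origin of a child to that of its parent in constant time. The structure takes $\Oh(m)$ space. At $t = 0$ each $H_v$ is a single block, so we can initialize it in $\Oh(m)$ time.

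\subsection{Processing a step}

We would like to start each search next to the old bridge. The following lemma tells us when that starting point still exists.

\begin{lemma}\label{lem:local}
Assume that a step increases $s_j$, where $j \in I_v$, and let $J$ be the new block of $H_v$ containing $j$. An old piece of $H_v$ survives the step if and only if it is disjoint from $J$.
\end{lemma}

\begin{proof}
A surviving piece that meets $J$ would be equal to $J$, but the mean of $z$ over $J$ has increased.

Let $E$ be an old block disjoint from $J$, and let $f \le f'$ be the old and the new fit on $I_v$. All sums below are within $I_v$. If $E$ is to the left of $J$ and ends at $q$, then Eq.~\ref{eq:prefix} gives
\[
  \sum_{i \le q} w_i f'_i \le \sum_{i \le q} s_i = \sum_{i \le q} w_i f_i .
\]
So $f' = f$ up to $q$. Since $f'_{q + 1} \ge f_{q + 1} > f_q$, the block $E$ survives. If $E$ is to the right of $J$, let $q$ be the end of $J$. Eq.~\ref{eq:prefix} now gives
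\[
  \sum_{i > q} w_i f'_i = \sum_{i > q} s_i \le \sum_{i > q} w_i f_i .
\]
So $f' = f$ after $q$. Since $f'_q < f'_{q + 1}$, the block $E$ survives.
\end{proof}

Step $t$ is performed by calling Algorithm~\ref{alg:update} at the root with $j = x_t$ and $\omega = \omega_t$.

\begin{algorithm}[ht]
\caption{$\textsc{Update}(v, H_v, j, \omega)$ returns the new list $H_v$ and its block $J$ containing $j$, together with the heights of $J$.}
\label{alg:update}
$e, e' \leftarrow$ the blocks before and after $B_v$ in $H_v$; save their ends and heights\;
remove $B_v$ from $H_v$, and attach the absorbed blocks to obtain $H_L$ and $H_R$\;
\uIf{$j < v$}{
  $(H_L, J) \leftarrow \textsc{Update}(L, H_L, j, \omega)$\;
  \lIf{$e$ meets $J$}{$e \leftarrow J$}
}
\uElseIf{$j > v$}{
  $(H_R, J) \leftarrow \textsc{Update}(R, H_R, j, \omega)$\;
  \lIf{$e'$ meets $J$}{$e' \leftarrow J$}
}
\Else{$s_j \leftarrow s_j + \omega$\;}
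find the new $B_v$ by searching $H_L$ from $e$ and $H_R$ from $e'$\;
split off the absorbed blocks, and update the data stored at $v$\;
$H_v \leftarrow$ the rest of $H_L$, then $B_v$, then the rest of $H_R$\;
\lIf{$j \in B_v$}{$J \leftarrow B_v$}
\Return $(H_v, J)$\;
\end{algorithm}

If $e$ does not exist, then we search from the first block of $H_L$, and if $e'$ does not exist, from the last block of $H_R$. An empty list needs no search.

If $e$ is not replaced by $J$, then it is still a block of $H_L$ by Lemma~\ref{lem:local}, and it has the same record by Lemma~\ref{lem:merge}. Its heights have grown by $\omega$ if $j$ is to its left, and are unchanged otherwise. The same holds for $e'$. Both searches thus start from a valid block with known heights, and Lemmas~\ref{lem:merge} and~\ref{lem:test} show that the new list is correct.

\begin{proposition}\label{prop:time}
The rectangles of Proposition~\ref{prop:size} can be listed in $\Oh(n \log m \log\log m)$ time, using $\Oh(m)$ working space.
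\end{proposition}

\begin{proof}
Consider the search in $H_L$ at node $v$ during step $t$. Let $p$ and $p'$ be the left ends of the old and the new bridge. Let $E$ be a block of the new $H_L$ that lies between the starting block and $p'$. At most $\delta_L(t)$ such blocks are new pieces, so assume that $E$ is also an old piece of $H_L$.

We claim that $E$ lies between $p$ and $p'$. This is clear if the starting block has an end at $p$. Otherwise the starting block is $J$, and $J$ meets the old block $e$ that ends at $p$. Since $E$ is disjoint from $J$, it is an old block other than $e$. So $E$ is disjoint from the interval $e \cup J$, and it is on the same side of $p$ as it is of $J$. This proves the claim.

It follows that $E$ is absorbed by exactly one of the two bridges, so it enters or leaves $H_v$. Thus Eq.~\ref{eq:search} applies with $d \le \delta_L(t) + \delta_v(t)$. The search in $H_R$ is symmetric, and the other operations of the call take $\Oh(\log h)$ time. There are at most $hn$ calls, so by Eq.~\ref{eq:changes} the total time is
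\[
  \Oh\Big(hn \log h + \frac{1}{h} \sum_v \sum_t \delta_v(t)\Big) = \Oh(hn \log h) .
\]

It remains to report the rectangles. We keep the current pieces of the root in an array indexed by their right ends, along with the steps at which they appeared. By Lemma~\ref{lem:local}, the pieces that vanish in a step cover an interval containing $J$, and the new pieces cover the same interval. We find the new pieces by walking from $J$ in both directions, until we reach an old piece or the end of the list. We then follow the old pieces across this interval in the array, and report them. After the last step we report the remaining piece. This takes $\Oh(\log h)$ time for each of the $\Oh(hn)$ pieces.
\end{proof}

\subsection{Predicting and scoring}

\begin{proposition}
In $\Oh(n \log m \log\log m)$ time we can compute the CRPS of the fit, and build a structure of size $\Oh(n \log m)$ that returns any $F_i(y)$ in $\Oh(\log n)$ time and any quantile of $F_i$ in $\Oh(\log n \log m)$ time.
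\end{proposition}

\begin{proof}
Consider a piece $((p, q], \mu)$ that is present from $t_1$ to $t_2$. If $0 < \mu < 1$, then it contributes $(W_q - W_p)\mu(1 - \mu)(y_{t_2 + 1} - y_{t_1})$ to Eq.~\ref{eq:crps}, and otherwise it contributes nothing.

For the queries we use path copying~\cite{dsst}. Initially, and at the end of every call at $v$, we save a copy of $(B_v, \beta_v)$ with pointers to the latest copies of the children. By Lemma~\ref{lem:merge}, $f_i(t)$ is the value of the first bridge containing $i$ on the path from the root to $i$. We find $t$ by binary search and descend from the $t$th copy of the root. Since $f_i(t)$ is monotone in $t$, a binary search over $t$ gives the quantiles.
\end{proof}

\section{Handling partial orders}\label{sec:partial}

Assume now that the constraints are given by a graph $G$. Assume also that we have a tree decomposition of the underlying undirected graph, with width $k$ and $\Oh(m)$ bags.

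For example, consider the componentwise order on a real covariate and an ordinal covariate with $k$ levels. Sort the points lexicographically, and link each point to the latest earlier point of every level not above its own. These links generate the order. The latest points of the $k$ levels, together with the current point, form the bags of a decomposition of width at most $k$.

\subsection{Local fits}

Bodlaender and Hagerup~\cite{bh} showed how to convert the decomposition into a rooted one of width at most $3k + 2$ and depth $\Oh(\log m)$, in time linear in $m$ and polynomial in $k$. Assign each vertex to its highest bag, and replace each bag by a path through its assigned vertices, skipping bags that have none. We obtain a rooted tree on the covariates, of depth $\Oh(k \log m)$, in which the two ends of every arc are an ancestor and a descendant.

Let $V_v$ be the vertices in the subtree of $v$, and let $n_v$ be the number of observations in $V_v$. Let $\partial_v$ be the vertices outside $V_v$ that are adjacent to $V_v$. They are proper ancestors of $v$ and they belong to the highest bag of $v$, so $|\partial_v| \le 3k + 2$.

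A \emph{state} of $v$ is a map $\sigma \colon \partial_v \to \{0, 1\}$. A set $U \subseteq V_v$ is \emph{admissible} if its indicator, extended by $\sigma$, does not decrease along any arc with an end in $V_v$. We discard states that have no admissible sets. A vertex is \emph{forced in} if it belongs to all admissible sets, \emph{forced out} if it belongs to none, and \emph{free} otherwise. An admissible set consists of the vertices forced in and an arbitrary upper set of the graph induced by the free vertices.

Let $f^{v, \sigma}$ be the fit on this induced graph, extended by $+\infty$ to the vertices forced in and by $-\infty$ to those forced out. By (F2), $\{f^{v, \sigma} > \lambda\}$ and $\{f^{v, \sigma} \ge \lambda\}$ are the smallest and the largest admissible minimizers of $C_\lambda$. At the root, $f^{v, \sigma} = f$.

We write $\beta_{v, \sigma}$ for the value of $f^{v, \sigma}$ at $v$. A \emph{block} is now a connected component of a level set with a finite value, ignoring the directions of the arcs. A piece is again a block with its value.

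\begin{lemma}\label{lem:markov}
Let $u \in V_v$, let $\lambda$ be real, and let $U = \{f^{v, \sigma} > \lambda\}$. Let $\tau$ be the state of $u$ given by the indicator of $U$ extended by $\sigma$. Then $\{f^{u, \tau} > \lambda\} = U \cap V_u$. If $E$ is a block of $f^{v, \sigma}$ with value $\lambda$ and highest vertex $u$, then $E$ is the block of $f^{u, \tau}$ containing $u$, and $\lambda = \beta_{u, \tau}$.
\end{lemma}

\begin{proof}
The set $U \cap V_u$ is admissible for $\tau$. If we replace it in $U$ by any other set admissible for $\tau$, then the result is admissible for $\sigma$. So the minimizers of $C_\lambda$ for $(u, \tau)$ are exactly the replacements that give minimizers for $(v, \sigma)$. This proves the first claim, and it also shows that $\{f^{u, \tau} = \lambda\} \subseteq \{f^{v, \sigma} = \lambda\}$.

Adding any one block of value $\lambda$ to $U$ gives an admissible set, so each such block has a non-negative cost $C_\lambda$. Adding all of them gives a minimizer, so each cost is zero, and $U \cup E$ is a minimizer. Since $E$ is connected, we have $E \subseteq V_u$. Hence
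\[
  E \subseteq \{f^{u, \tau} = \lambda\} \subseteq \{f^{v, \sigma} = \lambda\} .
\]
As $E$ is a component of the last set, it is also a component of the middle set.
\end{proof}

\begin{proposition}\label{prop:twsize}
Over $t = 0, \ldots, n$, the fit $f^{v, \sigma}$ has at most $2^{\Oh(k)} n_v \log m$ distinct pieces, and each is present for consecutive values of $t$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:markov}, a piece is determined by a vertex $u \in V_v$, a state of $u$, and the data in $V_u$. There are at most $2^{3k + 2} \sum_{u \in V_v} (n_u + 1)$ choices, and the depth of the tree gives the bound.

A connected set is a block with value $\mu$ exactly when the fit equals $\mu$ on it, is below $\mu$ at the tails of the arcs entering it, and is above $\mu$ at the heads of the arcs leaving it, where we consider arcs within $V_v$. By (F1), each of these conditions holds for consecutive values of $t$.
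\end{proof}

\subsection{Computing the local fits}

\begin{proposition}\label{prop:twtime}
In $2^{\Oh(k)} n \log^3 m$ time we can compute all the distinct fitted values, the CRPS of the fit, and a structure that returns any $F_i(y)$ in $2^{\Oh(k)} \log^2 n$ time.
\end{proposition}

\begin{proof}
Let $\Phi_{v, \sigma}(\lambda)$ be the minimum of $C_\lambda$ over the admissible sets. By (F2), this is a piecewise linear function. It has a kink at each finite value of $f^{v, \sigma}$, where the slope drops by the weight of the level set. We call this drop the size of the kink.

Let $\Psi_1$ and $\Psi_0$ be the corresponding minima over the admissible sets that do and do not contain $v$. There are no arcs between the subtrees of different children. So, whenever the choice $b \in \{0, 1\}$ is possible,
\[
  \Psi_b(\lambda) = b(\lambda w_v - s_v) + \sum_{u \text{ child of } v} \Phi_{u, \tau(u, b)}(\lambda),
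\]
where $\tau(u, b)$ is the state given by $\sigma$ and $b$. If only one choice is possible, then $\Phi_{v, \sigma} = \Psi_b$. Otherwise $v$ is free, and (F2) implies that
\[
  \Phi_{v, \sigma} = \Psi_1 < \Psi_0 \ \text{ for } \lambda < \beta_{v, \sigma},
  \qquad
  \Phi_{v, \sigma} = \Psi_0 < \Psi_1 \ \text{ for } \lambda > \beta_{v, \sigma} .
\]

For every $(v, \sigma)$ we store these functions. Each is represented by its affine part for large $\lambda$ and a balanced search tree of its kinks. The tree keeps subtree sums of the sizes and of the sizes times the positions. We can then change a kink, or evaluate the function and its one-sided slopes, in $\Oh(\log m)$ time. At $t = 0$ the only possible kink is at $0$, so a bottom-up pass finds the possible choices and initializes everything in $2^{\Oh(k)} m$ time.

At step $t$ we visit $x_t$ and its ancestors from the bottom up, and do the following for each state.
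\begin{enumerate}
\item Update the affine parts, and apply to $\Psi_0$ and $\Psi_1$ the changes of kinks reported by the previously visited child.
\item If $v$ is free, find the new $\beta_{v, \sigma}$. A binary search over the kinks of $\Psi_0$ and another over those of $\Psi_1$, both guided by the sign of $\Psi_1 - \Psi_0$, reduce this to a linear equation. This takes $\Oh(\log^2 m)$ time.
\item Recompute the kinks of $\Phi_{v, \sigma}$ at the positions reported by the child. If $v$ is free, do the same at the old and the new $\beta_{v, \sigma}$, and at all kinks of $\Psi_0$ and $\Psi_1$ strictly between them. No other kink can change. Report the kinks that did change.
\end{enumerate}

A kink is reported only when a piece enters or leaves. By (F1), $\beta_{v, \sigma}$ never decreases, so any position lies strictly between its old and new value in at most one step. Moreover, every kink of $\Psi_b$ is at the value of a piece of a child. Proposition~\ref{prop:twsize} now shows that we handle $2^{\Oh(k)} n_v \log m$ kinks for $(v, \sigma)$ over all the steps. The total time at $v$ is therefore $2^{\Oh(k)} n_v \log^2 m$. Since $\sum_v n_v \in \Oh(kn \log m)$, the claimed running time follows.

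The kinks at the root give the fitted values, and their changes allow us to update the inner sum in Eq.~\ref{eq:crps}.

For the queries we save the history of every $\beta_{v, \sigma}$. Given $i$ and $t$, we retrieve these values for $i$ and its ancestors, in all states. There are $2^{\Oh(k)} \log m$ values, and each takes $\Oh(\log n)$ time to retrieve. By Lemma~\ref{lem:markov}, one of them is $f_i(t)$. The same lemma shows that $f_u > \lambda$ if and only if $\beta_{u, \tau} > \lambda$, where $\tau$ records the outcome of this test on $\partial_u$. We can thus test whether $f_i > \lambda$ by walking down from the root. We return the smallest finite retrieved value for which the test fails.
\end{proof}

\subsection{Dependence on the treewidth}

The exponential factor cannot be avoided by any algorithm that lists the fitted values.

\begin{proposition}
For every $k \ge 1$ and $N \ge 2^k$, there is a weighted sample of size $\Oh(kN)$, on a graph of treewidth at most $k + 1$, with at least $2^k N$ distinct fitted values.
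\end{proposition}

\begin{proof}
Take vertices $a_r$, $c_i$ and $u_{ir}$, for $0 \le r < k$ and $1 \le i \le N$, with arcs from $u_{ir}$ to both $a_r$ and $c_i$. Removing the $k$ vertices $a_r$ leaves a forest, so the treewidth is at most $k + 1$.

Let $\epsilon > 0$ be small. We give weight $1/\epsilon$ to $a_r$, weight $1$ to $c_i$, and weight $\epsilon$ to $u_{ir}$. The targets $z$ go through stages $j = 0, \ldots, 2^k - 1$. Let $j_r$ be the $r$th bit of $j$. In stage $j$, the target of $a_r$ is $j + j_r$, the target of $c_i$ is $\theta_i = i/(N + 1)$, and the target of $u_{ir}$ is $2^r/\epsilon$.

The targets never decrease, and an increasing affine map takes them into $(0, 1)$. We can then realize them by giving each vertex one observation for its initial target, one for each increase, and a final one that brings the target to $1$. This uses $\Oh(kN + k2^k) = \Oh(kN)$ observations.

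In stage $j$, group $u_{ir}$ with $c_i$ if $j_r = 1$, and with $a_r$ otherwise. Assign to each group its weighted mean. As $\epsilon \to 0$, the mean of the group of $a_r$ tends to $j + j_r$, and the mean of the group of $c_i$ tends to $\theta_i + \sum_r j_r 2^r = j + \theta_i$. For a small $\epsilon$ this assignment satisfies all the constraints.

Each group is a star whose leaves $u$ have targets above the mean $\mu$ of the group. Placing the multiplier $2w_u(z_u - \mu) > 0$ on the arc from each leaf to its center, and zero on the other arcs, satisfies the Karush--Kuhn--Tucker conditions. So the assignment is the fit. The $2^k N$ limits $j + \theta_i$ are distinct, which proves the claim.
\end{proof}

Setting $N = 2^k$ gives $\Omega(n^2/\log^2 n)$ distinct values.

\section{Conclusions}\label{sec:concl}

We showed that IDR with a totally ordered covariate has worst-case size $\Theta(n \log n)$, and that it can be computed exactly in $\Oh(n \log n \log\log n)$ time. For orders generated by a graph of treewidth $k$ we obtained a running time of $2^{\Oh(k)} n \log^3 n$, and showed that listing the fitted values requires an exponential dependence on $k$. Our results are worst-case bounds, and we have not evaluated the algorithms experimentally.

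Two questions remain. For total orders, we do not know whether the factor $\log\log n$ can be removed. For the componentwise order on two or more real covariates the treewidth can be large, and neither our algorithms nor our lower bound determine whether near-linear time is possible.

\end{document}
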